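\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Jump}{\mathrm{Jump}}
\allowdisplaybreaks

\title{Recovering an Overcomplete Lowest Layer:\\ How High Must the Thresholds Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for recovering network weights from random examples are mostly confined to one hidden layer. Goel and Panigrahy showed that high thresholds expose the lowest layer of a deep network, if that layer has no more units than inputs and a typical input activates none of them. We consider $k=\poly(n)$ threshold units on $n$ Gaussian inputs, below an \emph{arbitrary} upper network, and locate the critical threshold at $\sqrt{2\log(k/n)}$, where about $n$ units fire at once. If the weights are random and at most $n^{1-\delta}$ units fire on average, a polynomial time algorithm outputs a list that approximates every unit with a noticeable average effect on the output. If the upper network is monotone, it identifies these units to any inverse polynomial precision. If $n^{1+\delta}$ units fire, the upper network can cancel all moments of any fixed degree, which leads to a superpolynomial statistical query lower bound. The algorithm needs only a restricted isometry condition. In particular, it properly learns intersections of $\poly(n)$ incoherent halfspaces, with arbitrary offsets, in polynomial time.
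\end{abstract}

\section{Introduction}

When can the weights of a neural network be read off from its behavior on random inputs? For one hidden layer, the Gaussian moments of the output are sums of rank one tensors, one for each unit, and tensor decomposition finds the units even when they outnumber the inputs. Further layers destroy this structure. They make the units interact, and the interactions can be much larger than the contribution of any single unit.

We study networks of the form
\[
f(x)=F(X_1,\dots,X_k),\qquad X_j=u(w_j\cdot x-t_j),\qquad x\sim\mathcal N(0,I_n),
\]
where the $w_j$ are unit vectors and $F$ stands for all layers above the first. In the main case $u(z)=\one[z>0]$ and $F$ is any bounded function. It may have any depth and size, and it may depend on the weights. The parameter that matters is the \emph{activity}, the expected number of units that fire:
\[
\lambda=\sum_{j=1}^k\Pr[w_j\cdot x>t_j].
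\]

\citet{GP19} proposed that high thresholds let the lowest layer show through $F$. They proved this for well-behaved polynomials $F$ when the weight matrix is well conditioned, so that $k\le n$, and the thresholds are so high that $\lambda\le1/\poly(k)$. Two units then rarely fire together, and $f$ is close to a one-hidden-layer network. We ask how far their principle reaches. Does it hold for layers much wider than the input, with many units firing at once? At what threshold does it fail?

\subsection{Our Contributions}

We show that the boundary is $\lambda=n^{1\pm o(1)}$. For $k=n^{\kappa}$ random units, $\kappa>1$, with a common threshold, this is
\[
t^*=(1\pm o(1))\sqrt{2\log(k/n)} .
\]
Call a unit \emph{visible} if the jump of $f$ across its hyperplane, integrated against the Gaussian density, is at least $1/\poly(n)$ in absolute value. This plays the role of the linear term in \citet{GP19}.

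\paragraph{Learning above the critical threshold.}
Our first result makes no assumption on the upper network.

\begin{theorem}[informal version of Theorem~\ref{thm:list}]
Suppose there are $\poly(n)$ units with random weights and $\lambda\le n^{1-\Omega(1)}$. For every bounded $F$, in polynomial time we can output a list that contains every visible $(w_i,t_i)$ up to error $n^{-\Omega(1)}$.
\end{theorem}

This also holds for ReLU units below a smooth upper network. For threshold units, monotonicity lets us sharpen the estimates and remove all false candidates.

\begin{theorem}[informal version of Theorem~\ref{thm:exact}]
If in addition $F$ is monotone in each argument, in polynomial time we can recover every visible unit to any prescribed inverse polynomial precision, and output no false unit.
\end{theorem}

This covers upper networks of any depth with nonnegative weights and increasing activations, and a top halfspace with weights of either sign. Randomness of the weights is used only through a restricted isometry condition. The thresholds may be unequal and unknown, the labels may be noisy, and there may be any number of invisible units among the $k$.

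\paragraph{Learning intersections of many halfspaces.}
For intersections no assumption on the thresholds is needed, since high activity forces the intersection to be almost empty.

\begin{theorem}[informal version of Theorem~\ref{thm:half}]
Intersections of $\poly(n)$ halfspaces whose normals have pairwise inner products at most $n^{-\Omega(1)}$ in absolute value are properly learnable under the Gaussian distribution, to inverse polynomial error, in polynomial time.
\end{theorem}

Examples include random polytopes of the kind constructed by \citet{Naz03}, with polynomially many facets.

\paragraph{Hardness below the critical threshold.}
When many more than $n$ units fire, their pattern nearly determines the input, and the upper network can use it to hide a unit.

\begin{theorem}[informal version of Theorem~\ref{thm:hide} and Corollary~\ref{cor:sq}]
For random weights with $\lambda\ge n^{1+\Omega(1)}$ and every fixed $m$, there is an $F$, increasing in a visible unit, such that $f$ is uncorrelated with every polynomial of degree at most $m$. For weights in a random subspace of slightly smaller dimension, no polynomial statistical query algorithm finds this unit.
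\end{theorem}

\paragraph{Techniques.}
In our range $f$ need not be close to a one-hidden-layer network. We use a different consequence of high thresholds: few active units carry little information about any one direction of the input. We deduce that, when tested against polynomials, $f$ nearly solves the differential equation
\begin{equation}\label{eq:pde}
(v\cdot x-t')^D(v\cdot\nabla)^Df=0
\end{equation}
for $(v,t')=(w_i,t_i)$, with error $n^{-\Omega(D)}$. An identity between differential operators shows that every $v$ for which \eqref{eq:pde} nearly holds is almost parallel or almost orthogonal to each visible $w_i$. The identity passes to a semidefinite relaxation, which we can therefore round. The residual of \eqref{eq:pde} also gives a perceptron update, which we use for refinement.

\subsection{Related Work}

The closest work is that of \citet{GP19}, who extend the landscape design of \citet{GLM18}. For lower thresholds they give a method with polynomial sample complexity and exponential running time. Our notion of visibility and our final jump test come from that method. They allow any constant condition number, which our near-isometry assumption does not cover.

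Overcomplete layers have been handled when the output is a sum over the units. See \citet{ATV21} for smoothed ReLU networks, \citet{OSSW24} for nearly orthogonal features, \citet{Zhe26} for positive ReLU networks, and \citet{Liu25} for general features with query access. Sparsely active overcomplete layers are also the setting of the superposition hypothesis \citep{Elh22}. For deeper networks, the algorithm of \citet{CKM21} is exponential in the network size, while \citet{RK20} and \citet{DG21} choose their own inputs.

Intersections of $k$ halfspaces can be learned under the Gaussian distribution in time $n^{\tilde O(\log k/\epsilon^4)}$ \citep{KOS08}, and \citet{Vem10} reduces the base from $n$ to $k$. \citet{DIKM26} obtain dimension dependence $n^{O(\log(k/\epsilon))}$ in a more demanding model. These bounds hold for all normals and are superpolynomial for $k\ge n$. See \citet{PV26} for a recent account of the area.

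Equations between moments have been used to reconstruct univariate piecewise D-finite functions \citep{Bat09} and algebraic domains \citep{LP15}. The latter method needs moments whose degree grows with that of the boundary, which here is $k$. Finding hidden coordinates from the differential operators that annihilate a function is in the spirit of \citet{Kay12}. We also use the Gaussian change of variables of \citet{Ram74}, rounding by random contraction as in \citet{BKS15} and \citet{MSS16}, and the moment-matching method for statistical query bounds \citep{DKS17,DKPZ21}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the Gaussian $L^2$ norm of a function, and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density is $\phi$, its upper tail is $\Phi^c$, and $h_l$ is the $l$th normalized Hermite polynomial. Put $\partial_v=v\cdot\nabla$. Its Gaussian adjoint is $\partial_v^*=v\cdot x-\partial_v$. A hyperplane is a pair $(v,t')$ with $\|v\|=1$, and the distance between two hyperplanes is $\min_\pm\|(v,t')\pm(w,t)\|$.

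The constants $C\ge2$ and $\delta\in(0,1/4)$ are fixed and known, and $n$ is large. All degrees are constants, and implicit constants may depend on them. We write $a\lesssim b$ for $a\le(\log n)^{O(1)}b$, and \emph{negligible} means $n^{-\omega(1)}$. The learner receives independent samples $(x,Y)$ with $|Y|\le1$ and $\E[Y\mid x]=f(x)$. We treat semidefinite programs and eigenproblems as exactly solvable, since the analysis has inverse polynomial slack.

\medskip\noindent\textbf{Note:} Standard facts and the longer proofs are in the Appendix.

\section{Recovery above the Critical Threshold}

The algorithm first builds a list of approximate units and then, in the monotone case, refines and prunes it. We begin with the assumptions.

\begin{assumption}[Structure of the network]\label{as:net}
We have $k\le n^C$, the function $F$ is measurable with $|F|\le1$, and one of the following holds.
\begin{enumerate}
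\item[(a)] $u(z)=\one[z>0]$.
\item[(b)] $u(z)=\max(z,0)$, and for each $i$ and each value of the other arguments, the function $X_i\mapsto F(X)$ on $[0,n^\delta)$ extends holomorphically to the disc $|X_i|<n^\delta$, with modulus at most $C$.
\end{enumerate}
\end{assumption}

Case (b) includes $\tanh$ networks $F$ of constant depth and any width in which the weights leaving the ReLU units have size at most $n^{-2\delta}$ and all later weight rows have bounded $\ell_1$ norm.

\begin{assumption}[Activity]\label{as:rip}
There is an integer $s\ge n^\delta(1+\lambda)$ such that $\|W_SW_S^T-I\|\le n^{-\delta}$ whenever $|S|\le s+1$. Here $W_S$ has rows $w_j$, $j\in S$.
\end{assumption}

For independent uniform unit vectors, with high probability $\|W_SW_S^T-I\|=O(\sqrt{s\log n/n})$ for all such $S$ when $s\log n=o(n)$ \citep[Section~5.6]{Ver12}. So Assumption~\ref{as:rip} holds, simultaneously for all choices of thresholds with $\lambda\le n^{1-4\delta}$.

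\begin{definition}[Visible unit]
In case (a) let $\nu=0$ and $B_i=F|_{X_i=1}-F|_{X_i=0}$. In case (b) let $\nu=1$ and $B_i=(\partial F/\partial X_i)|_{X_i=0}$. Put $J_i=\E[B_i\mid w_i\cdot x=t_i]$. Unit $i$ is \emph{visible} if $\phi(t_i)|J_i|\ge n^{-C}$.
\end{definition}

A visible unit has $|t_i|=O(\sqrt{\log n})$. Fix any unit $i$ with $|t_i|\le\log n$, drop the subscript from $w_i,t_i,B_i,J_i$, and write
\[
x=(t+z)w+y,\qquad y\perp w,\qquad r=n^{\delta/2}.
\]
Along a line parallel to $w$, the function $f$ may have many jumps. The first lemma says that after averaging against a polynomial in $y$, only the break at $z=0$ remains. The error has no factor that grows with the dimension, which is essential.

\begin{lemma}\label{lem:piece}
Under Assumptions~\ref{as:net} and~\ref{as:rip}, fix $D\ge2$ and $m$. There are linear maps $g\mapsto p_g^+$ and $g\mapsto p_g^-$, from polynomials of degree at most $m$ on $w^\perp$ to univariate polynomials of degree less than $D$, such that
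\[
\big|\E_y[f(z,y)g(y)]-p_g^\pm(z)\big|\le O(r^{-D})(1+|z|)^D\|g\|\qquad\text{for }\pm z>0 .
\]
Moreover, $p_1^+(z)-p_1^-(z)-Jz^\nu$ is divisible by $z^{\nu+1}$.
\end{lemma}

The idea is that the effect of moving along $w$ on the other active units can be undone by a much shorter move inside $w^\perp$. Such a move changes the Gaussian measure only slowly. The proof is in Appendix~\ref{app:piece}.

Call a polynomial $q$ \emph{$D$-balanced} at $(w,t)$ if $\int z^jq(z,y)\phi(t+z)\,dz$ vanishes on each of the two half-lines, for all $y$ and all $j<D$. For a polynomial $g$ and $0\le j<d$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^\infty z^j\,\big((\partial_w^*)^dg\big)\,\phi(t+z)\,dz=j!\,(-\partial_z)^{d-j-1}\big(g\,\phi(t+z)\big)\Big|_{z=0},
\end{equation}
and the integral over the whole line is zero. Hence $(\partial_w^*)^D(z^Dg)$ is $D$-balanced.

\begin{lemma}\label{lem:tests}
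\begin{enumerate}
\item[(i)] If $q$ has constant degree and is $D$-balanced at $(w,t)$, then $|\E[fq]|\lesssim r^{-D}\|q\|$.
\item[(ii)] If the unit is visible and $d\ge2(C+5)/\delta$ is a fixed integer, then $|\E[f\,h_l(w\cdot x)]|\gtrsim n^{-C}$ for some $l\in[d,2d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $q=\sum_lh_l(t+z)g_l(y)$, so that $\|g_l\|\le\|q\|$, and apply Lemma~\ref{lem:piece} to each $g_l$. The errors sum to $\lesssim r^{-D}\|q\|$. Write $p_g^\pm(z)=\sum_{j<D}z^j\ell_j^\pm(g)$ with $\ell_j^\pm$ linear. The main term is
\[
\sum_{\pm}\sum_{j<D}\ell_j^\pm\Big(\int_{\pm z>0}z^jq(z,\cdot)\phi(t+z)\,dz\Big)=0 .
\]
(ii) The polynomial $q=(\partial_w^*)^dz^{d-1-\nu}$ is a combination of the $h_l(w\cdot x)$, $d\le l<2d$, with coefficients $\lesssim1$. Use Lemma~\ref{lem:piece} with order $d$ and $g=1$. The integral of $p_1^-q\phi$ over the line is zero. By \eqref{eq:parts}, the only term of $p_1^+-p_1^-$ that contributes on $z>0$ is $Jz^\nu$, and it contributes $\pm(d-1-\nu)!\,\phi(t)J$. The error is $\lesssim r^{-d}\le n^{-C-5}$.
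\end{proof}

\subsection{Step 1: Approximate Recovery using a Differential Equation}

Part (i) of Lemma~\ref{lem:tests} says that a true unit nearly solves \eqref{eq:pde}. There may be many other solutions. The next lemma controls them: two such equations, in directions that are neither parallel nor orthogonal, force $\partial_w^Df=0$.

Let $\mathcal A$ be the algebra over $\mathbb Q[c]$ generated by $z,z',\partial,\partial'$, with relations
\[
[z,z']=[\partial,\partial']=0,\qquad[\partial,z]=[\partial',z']=1,\qquad[\partial,z']=[\partial',z]=c .
\]
These are the relations between coordinates and derivatives along two unit vectors with inner product $c$.

\begin{lemma}\label{lem:weyl}
For every $D$ there are $N\ge1$ and $P,Q\in\mathcal A$ such that
\[
\big(c(1-c^2)\big)^N\partial^D=P\,z^D\partial^D+Q\,(z')^D(\partial')^D .
\]
\end{lemma}

\begin{proof}
Invert $c(1-c^2)$. Let $\mathcal M$ be the quotient of the resulting algebra by the left ideal generated by $z^D\partial^D$ and $(z')^D(\partial')^D$, and let $e\in\mathcal M$ be the image of $1$. We show that $\partial^De=0$. Clearing denominators then gives the lemma.

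For a linear combination $a$ of the generators, call an element of a module \emph{$a$-torsion} if a power of $a$ kills it. These elements form a submodule, because the commutator of $a$ with each generator is a scalar. If $[b,a]=1$, then
\[
a^pb^p=\prod_{j=0}^{p-1}(ab-j),\qquad b^qa^q=\prod_{j=1}^{q}(ab+j)
\]
are coprime polynomials in $ab$ over $\mathbb Q$. So, in any module:
\begin{enumerate}
\item[(1)] if $[b,a]=1$, an $a$-torsion element killed by some $a^pb^p$ is zero;
\item[(2)] if $[b,a]$ is an invertible scalar, an element that is both $a$-torsion and $b$-torsion is zero.
\end{enumerate}

Let $\mathcal T$ and $\mathcal T'$ be the $z$-torsion and $z'$-torsion submodules of $\mathcal M$. Since $\partial^De\in\mathcal T$ and $e$ generates $\mathcal M$, all of $\mathcal M/\mathcal T$ is $\partial$-torsion. The image of $\mathcal T'$ in this quotient is also $z'$-torsion, and $[\partial,z']=c$, so this image is zero by (2). By symmetry $\mathcal T=\mathcal T'$, and $\mathcal M/\mathcal T$ is $\partial'$-torsion as well.

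Put $b=\partial'-c\partial$. As $\partial$ and $\partial'$ commute, $b^pe\in\mathcal T$ for some $p$. As $b$ commutes with $z$ and $\partial$, the operator $z^D\partial^D$ kills $b^pe$. So $b^pe=0$ by (1), and all of $\mathcal M$ is $b$-torsion. Finally $[b,z']=1-c^2$, so $\mathcal T'=0$ by (2). Therefore $\partial^De=0$.
\end{proof}

\paragraph{The relaxation.}
We choose parameters in the following order. First set
\[
\beta=n^{-C-1},\qquad\xi=n^{-C-4},\qquad\mu=(\beta/2)^{12},\qquad D=\lceil2(C+5)/\delta\rceil .
\]
Take $N,P,Q$ from Lemma~\ref{lem:weyl}, and let $M$ be $D$ plus the largest degree of $P$ and $Q$ in the generators. Put $\eta=2n^{-1/(2N)}$, and take a constant integer $d\ge D$ with $\eta^d\le\mu^{12}$. Last, take a sufficiently large constant $L$. Define
\[
\Lambda_{v,t'}(g)=\E\Big[f\cdot(\partial_v^*)^D\big((v\cdot x-t')^Dg\big)\Big],\qquad\Res(v,t')=\sum_g\Lambda_{v,t'}(g)^2,
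\]
where the sum is over an orthonormal basis of the polynomials of degree at most $M$. Thus $\Res$ is the squared norm of the functional $\Lambda_{v,t'}$, and it is a polynomial of constant degree in $v$.

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomial functions of degree at most $2L$ on the unit sphere, with $\pE1=1$ and $\pE q^2\ge0$ whenever $\deg q\le L$. We impose
\begin{equation}\label{eq:sdp}
\pE\big[q(v)^2\big(\xi^2-\Res(v,t')\big)\big]\ge0\quad(\deg q\le L-2D),\qquad\pE\Big[\E[f\,h_l(v\cdot x)]^6\Big]\ge\beta^6 .
\end{equation}
These are semidefinite constraints of polynomial size.

\begin{algorithm}
\caption{ListRecover}\label{alg:list}
\begin{algorithmic}
\STATE Estimate the Hermite coefficients of $f$ up to degree $\max(M+2D,2d)$, with total $\ell_2$ error at most $n^{-C-5}$. Use the resulting polynomial in place of $f$.
\FOR{each multiple $t'$ of $n^{-C-5}$ in $[-\log n,\log n]$ and each $l\in[d,2d)$}
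\STATE If \eqref{eq:sdp} is feasible, find a solution that minimizes $\|Z\|_F$, where $Z=\pE\,v^{\otimes6l}$. Otherwise skip this pair.
\FOR{$n$ independent standard Gaussian tensors $G$ of order $2l$}
\STATE Compute an eigenbasis of the symmetric $n^{2l}\times n^{2l}$ matrix $Z(G,\cdot,\cdot)$.
\STATE Reshape each eigenvector to an $n\times n^{2l-1}$ matrix, take a top left singular vector $v$, and add $(v,t')$ and $(-v,t')$ to the list.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:list}
Under Assumptions~\ref{as:net} and~\ref{as:rip}, Algorithm~\ref{alg:list} uses $n^{O_{C,\delta}(1)}$ samples and time. With probability at least $1-1/n$, for every visible unit $i$ its list contains a pair $(v,t')$ with $\|(v,t')-(w_i,t_i)\|\le n^{-\gamma}$, where $\gamma=\gamma(C,\delta)>0$.
\end{theorem}

For the analysis, fix a visible unit $(w,t)$ and the grid point $t'$ nearest to $t$. There are polynomially many coefficients to estimate, each with an unbiased estimator of variance at most one, so the first line succeeds with probability $1-n^{-2}$. For the rest of this subsection $f$ denotes the estimate. Lemma~\ref{lem:tests} and Fact~\ref{f:poly} give
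\begin{equation}\label{eq:facts}
\|f\|\le2,\qquad\Res(w,t')\le\xi^2,\qquad|\E[f\,h_{l_0}(w\cdot x)]|\ge\beta,\qquad|\E[f\,h_l(w\cdot x)]|\ge\beta
\end{equation}
for some $l_0\in[D,2D)$ and $l\in[d,2d)$. We consider the iteration with this $t'$ and $l$. Evaluation at $w$ is feasible for it.

Put $c=w\cdot v$. By Fact~\ref{f:pseudo}, on polynomials in $c$ any pseudo-expectation agrees with a true probability distribution on $[-1,1]$.

\begin{lemma}\label{lem:dich}
For every feasible $\pE$, this distribution has $|c|\le\eta$ or $1-c^2\le\eta$ with probability at least $1-\mu^{12}$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ act on linear functionals $\ell$ on polynomials by $(z\ell)(g)=\ell((w\cdot x-t')g)$ and $(\partial\ell)(g)=\ell(\partial_w^*g)$, and likewise for $z',\partial'$ with $v$ in place of $w$. The relations hold with $c=w\cdot v$. Apply Lemma~\ref{lem:weyl} to the functional $g\mapsto\E[fg]$, and evaluate at $h_{l_0-D}(w\cdot x)$. With $H=(c(1-c^2))^N$, this gives for all unit $v$
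\[
\sqrt{l_0!/(l_0-D)!}\;\E[f\,h_{l_0}(w\cdot x)]\;H=\Lambda_{w,t'}(g_1)+\Lambda_{v,t'}(g_2).
\]
Here $g_1,g_2$ are fixed polynomials in $w\cdot x$, $v\cdot x$, $c$ and $t'$, of degree at most $M$ in $x$. In particular $\|g_1\|^2$ and $\|g_2\|^2$ are polynomials in $c$ of size $\lesssim1$ on $[-1,1]$.

Multiply by $H^{2j-1}$ and apply $\pE$. By Cauchy--Schwarz and \eqref{eq:sdp},
\[
\big|\pE[H^{2j-1}\Lambda_{v,t'}(g_2)]\big|^2\le\pE[H^{2j}\|g_2\|^2]\;\pE[H^{2j-2}\Res(v,t')]\lesssim\xi^2\,\pE[H^{2j}]\,\pE[H^{2j-2}].
\]
The term with $g_1$ obeys the same bound by \eqref{eq:facts}. So $\pE H^{2j}\lesssim(\xi/\beta)^2\,\pE H^{2j-2}$. By induction $\pE H^{2j}\le n^{-2j}$ for any fixed $j$, provided $L$ is large enough. Choose $j$ with $n^{-j}\le\mu^{12}$. By Markov's inequality, $|c|(1-c^2)\le\eta/2$ except with probability $\mu^{12}$. One of the two factors is at least $1/2$, so the other is at most $\eta$.
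\end{proof}

This dichotomy splits $Z$ into a multiple of $w^{\otimes6l}$, up to a small relative error, and a part on an orthogonal subspace. A random contraction separates the spectra of the two parts. Appendix~\ref{app:round} proves the following.

\begin{lemma}\label{lem:round}
Suppose $\pE$ is feasible, $\|Z\|_F\le1$ and $\langle Z,w^{\otimes6l}\rangle\ge\mu$. With probability $\Omega(1)$ over $G$, the matrix $Z(G,\cdot,\cdot)$ has a simple eigenvalue whose unit eigenvector is within $O(\sqrt\eta)$ of $\pm w^{\otimes2l}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
The tensor $Z$ is the point of least norm in a convex set containing $w^{\otimes6l}$. Hence $\|Z\|_F\le1$ and $\langle Z,w^{\otimes6l}\rangle\ge\|Z\|_F^2$. Write $\E[f\,h_l(v\cdot x)]=\langle T_l,v^{\otimes l}\rangle$ with $\|T_l\|_F\le2$. The second constraint in \eqref{eq:sdp} gives $\beta^6\le\langle T_l^{\otimes6},Z\rangle\le2^6\|Z\|_F$. So $\langle Z,w^{\otimes6l}\rangle\ge\mu$.

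By Lemma~\ref{lem:round}, one of the $n$ contractions succeeds except with probability $e^{-\Omega(n)}$. Its reshaped eigenvector is $O(\sqrt\eta)$-close to a rank one matrix of norm one with left singular vector $w$. So the list contains a vector within $O(\sqrt\eta)$ of $w$, paired with $t'$. Take $\gamma=1/(5N)$ and a union bound over the units.
\end{proof}

\subsection{Step 2: High Precision for Monotone $F$}

From now on the units are thresholds. We say that $F$ is \emph{monotone in unit $i$} if $B_i\ge0$ everywhere or $B_i\le0$ everywhere.

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{as:net}(a) and~\ref{as:rip}, there is an algorithm that uses $n^{O_{C,\delta}(1)}$ samples and time and, with probability at least $1-2/n$, outputs hyperplanes within distance $n^{-C}$ of distinct units $(w_j,t_j)$. These units include every visible unit in which $F$ is monotone.
\end{theorem}

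The constant $C$ can be increased freely, so the precision is any inverse polynomial. If all units are visible and $F$ is monotone in each, the learner can therefore compute $X$, up to reordering and complementing coordinates, on all but an arbitrarily small inverse polynomial fraction of the inputs. What remains is to learn $F$ from its own inputs.

Write $\tilde x=(x,-1)$ and $\theta^*=(w,t)$. For $\theta=(v,t')$ with $v\ne0$, let $\bar\theta=\theta/\|v\|=(\bar v,\bar t\,)$ and $\bar z=\bar\theta\cdot\tilde x$. For a large constant $D'$ define
\[
q_\theta=\frac{(-1)^{D'}}{D'!}(\partial_{\bar v}^*)^{D'}\bar z^{D'},\qquad\Gamma(\theta)=\E[f\,q_\theta\,\tilde x].
\]
The weight $q_\theta$ removes the contribution of all other units. What is left in $\Gamma(\theta)$ comes from the inputs on which $\theta$ and $\theta^*$ disagree, as in the perceptron algorithm. Set
\[
\sigma_0=n^{-3C-1},\qquad\epsilon_1=\sigma_0n^{-C-1},\qquad\sigma_1=\epsilon_1n^{-2C-1},\qquad\Delta=\sigma_1^2n^{-C-1}.
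\]

\begin{algorithm}
\caption{Refine$(\theta_0)$}\label{alg:refine}
\begin{algorithmic}
\STATE Set $\theta=\theta_0$, and let $\mathcal B$ be the ball of radius $n^{-\gamma}$ about $\theta_0$.
\FOR{$\lceil n/\Delta^2\rceil$ steps}
\STATE Add $\bar\theta$ to the candidates.
\STATE Using fresh samples, compute $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma(\theta)\|\le\Delta$.
\STATE Replace $\theta$ by the projection of $\theta+(\Delta/n)\widehat\Gamma$ onto $\mathcal B$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:perc}
Suppose the unit is visible, $B\ge0$, $\|\theta-\theta^*\|\le2n^{-\gamma}$ and $\|\bar\theta-\theta^*\|\ge\epsilon_1$. If the constant $D'$ is large enough, then $\|\Gamma(\theta)\|\lesssim1$ and $\Gamma(\theta)\cdot(\theta^*-\theta)\ge2\Delta$.
\end{lemma}

\begin{proof}
The function $q_\theta$ is a polynomial in $\bar z$ with constant term $1$ and coefficients $\lesssim1$. This gives the first claim.

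Let $f_\theta$ be the network with unit $i$ replaced by $\bar\theta$. This changes each Gram matrix by $O(n^{-\gamma})$ and the activity by at most one. So $f_\theta$ satisfies Assumption~\ref{as:rip} with $\min(\delta,\gamma)/2$ in place of $\delta$. The product of $q_\theta$ with an affine function is $(D'-1)$-balanced at $\bar\theta$. By Lemma~\ref{lem:tests}(i) for $f_\theta$, if $D'$ is large then
\[
\Gamma(\theta)\cdot(\theta^*-\theta)=\E\big[(f-f_\theta)\,q_\theta\,(z-\theta\cdot\tilde x)\big]+o(\Delta).
\]
Let $\mathcal W$ be the wedge on which $z$ and $\bar z$ have opposite signs. Then $f-f_\theta=B\,\mathrm{sign}(z)\one_{\mathcal W}$. On $\mathcal W$, the factor $z-\theta\cdot\tilde x$ has the sign of $z$ and modulus at least $|z|$. Also on $\mathcal W$, outside an event of negligible probability, $|\bar z|\le|\bar z-z|\lesssim n^{-\gamma}$ and hence $q_\theta\ge1/2$. Therefore
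\[
\Gamma(\theta)\cdot(\theta^*-\theta)\ge\tfrac12\E\big[B|z|\one_{\mathcal W}\big]-o(\Delta).
\]
Call $y$ good if neither $\bar z$ nor the pre-activation of any other unit vanishes on the segment $|z|\le\sigma_1$. By Fact~\ref{f:planes}, $y$ is bad with probability $\lesssim\sigma_1/\epsilon_1+k\sigma_1\le2n^{-C-1}$. Since $J\ge n^{-C}$, the good $y$ contribute at least $J/2$ to $\E_yB(0,y)=J$. For good $y$, the function $B$ is constant on the segment and one half of the segment lies in $\mathcal W$. Thus $\E[B|z|\one_{\mathcal W}]\ge J\phi(t)\sigma_1^2/8\ge n\Delta/8$.
\end{proof}

To prune the candidates we use a version of the test of \citet{GP19}:
\[
\Jump(v,t')=\sigma_0^{-1}\,\E\Big[f\cdot\big(\one[0<v\cdot x-t'\le\sigma_0]-\one[-\sigma_0<v\cdot x-t'\le0]\big)\Big].
\]

\begin{lemma}\label{lem:jump}
Let $|t'|\lesssim1$. If $(v,t')$ is at distance at least $n^{-C}$ from every unit, then $|\Jump(v,t')|=o(n^{-C})$. If it is within $\epsilon_1$ of a visible unit, then $|\Jump(v,t')|\ge(1-o(1))n^{-C}$.
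\end{lemma}

\begin{proof}
Consider a segment of half-length $\sigma_0$, parallel to $v$ and centered at a Gaussian point of the hyperplane $(v,t')$. In the first case, Fact~\ref{f:planes} shows that $f$ is constant on it except with probability $\lesssim k\sigma_0n^C\le n^{-C-1}$. The density $\phi$ varies by $O(\sigma_0)$ along it. This proves the first claim. At a true unit, the same argument applied to the other units gives $\Jump(w,t)=\phi(t)J+o(n^{-C})$. Moving the hyperplane by $\epsilon_1$ changes $\Jump$ by $O(\epsilon_1/\sigma_0)=O(n^{-C-1})$, again by Fact~\ref{f:planes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Run Algorithm~\ref{alg:refine} from every entry of the list of Theorem~\ref{thm:list}, once with the labels $Y$ and once with $-Y$. For a visible unit in which $F$ is monotone, some run has $\theta^*\in\mathcal B$ and $B\ge0$. While $\|\bar\theta-\theta^*\|\ge\epsilon_1$, Lemma~\ref{lem:perc} gives $\widehat\Gamma\cdot(\theta^*-\theta)\ge\Delta$ and $\|\widehat\Gamma\|^2\le n$. Each such step lowers $\|\theta-\theta^*\|^2$ by at least $\Delta^2/n$. So some candidate is within $\epsilon_1$ of $\theta^*$.

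Estimate $\Jump$ for each candidate to accuracy $n^{-C-1}$, and keep those whose estimate has modulus at least $n^{-C}/2$. By Lemma~\ref{lem:jump}, every survivor is within $n^{-C}$ of a unit, and every required unit has a survivor. The normals are nearly orthogonal, so two survivors belong to the same unit exactly when $|v\cdot v'|>1/2$. Keep one from each class. With polynomially many samples, all estimates are accurate with probability $1-1/n$.
\end{proof}

\subsection{Learning Intersections of Many Incoherent Halfspaces}

\begin{theorem}\label{thm:half}
Let $K=\{x:w_j\cdot x\le t_j\text{ for all }j\le k\}$, where $k\le n^C$, the unit normals satisfy $|w_i\cdot w_j|\le n^{-4\delta}$ for $i\ne j$, and the $t_j$ are arbitrary. From $n^{O_{C,\delta}(1)}$ Gaussian examples labeled by $K$, and in as much time, we can find with probability $1-O(1/n)$ an intersection $\widehat K$ of at most $k$ halfspaces, or the empty set, with $\Pr[x\in K\triangle\widehat K]\le n^{-C}$.
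\end{theorem}

\begin{proof}
Take $s=\lceil n^\delta(2+n^\delta)\rceil$. By Gershgorin's theorem, $\|W_SW_S^T-I\|\le n^{-\delta}$ for $|S|\le s+1$.

We first show that $\Pr[K]$ is negligible if $\lambda>n^\delta$. Keep a subfamily with activity $\lambda'\in[n^\delta,n^\delta+1]$. Apply Fact~\ref{f:count} to it, with $\psi_j$ rising from $0$ at $t_j$ to $1$ at $t_j+1/\log n$. Then $\E\Psi\le\sqrt{\lambda'}=o(\sqrt s)$, so $N_1<s$ except with negligible probability. Hence $\E\Psi^2\ge\E N_1-o(1)=\Omega(\lambda')$. The variance of $\Psi$ is $O(\log^2n)$, so $\E\Psi=\Omega(\sqrt{\lambda'})$. Since $\Psi=0$ on $K$, concentration proves the claim.

By estimating $\Pr[K]$, the learner can either output the empty set or conclude that $\Pr[K]\ge n^{-C}/2$. In the second case $\lambda\le n^\delta$, so Assumption~\ref{as:rip} holds. Apply Theorem~\ref{thm:exact} to $F=\prod_j(1-X_j)$, with $2C+1$ in place of $C$. Orient each output hyperplane so that its halfspace contains most of the positive examples, and let $\widehat K$ be the intersection.

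Let $K'\supseteq K$ be the intersection of the corresponding true halfspaces. Then $\Pr[\widehat K\triangle K']=O(kn^{-2C-1})$. The number $\phi(t_j)|J_j|$ is the Gaussian surface measure of the $j$th facet of $K$. So the part of $\partial K$ in the interior of $K'$ has surface measure at most $kn^{-2C-1}$. A Gaussian conditioned on a convex set satisfies the Gaussian isoperimetric inequality \citep{BL96}, which gives $\min(\Pr[K],\Pr[K'\setminus K])=O(n^{-C-1})$. As $\Pr[K]\ge n^{-C}/2$, this bounds $\Pr[K'\setminus K]$.
\end{proof}

\section{Hardness below the Critical Threshold}

We now lower the threshold until many more than $n$ units fire.

\begin{theorem}\label{thm:hide}
Fix $m$. Take $k\le n^C$ threshold units with independent uniform normals and a common threshold $t\ge1$, and suppose $\lambda\ge n^{1+\delta}$. With probability $1-o(1)$ there is $F:\{0,1\}^k\to[-1,1]$ with $B_1\equiv1/(1+3^{m+1})$ such that $\E[fg]=0$ for every polynomial $g$ of degree at most $m$. In particular, unit $1$ is visible and $F$ is monotone in it.
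\end{theorem}

Let $\Pi g=\E[g\mid X_2,\dots,X_k]$. The main step, proved in Appendix~\ref{app:hard}, is that the other units predict every polynomial of low degree.

\begin{lemma}\label{lem:predict}
In the setting of Theorem~\ref{thm:hide}, with probability $1-o(1)$ every polynomial $g$ of degree at most $m$ satisfies $\|\Pi g\|^2\ge\|g\|^2/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
By H\"older's inequality, Lemma~\ref{lem:predict} and $\|\Pi g\|_4\le\|g\|_4\le3^{m/2}\|g\|$,
\[
\|\Pi g\|_1\ge\|\Pi g\|^3/\|\Pi g\|_4^2\ge3^{-m-1}\|g\|\ge3^{-m-1}|\E[X_1g]| .
\]
So $\Pi g\mapsto\E[X_1g]$ is a well-defined functional of norm at most $3^{m+1}$ on a subspace of $L^1(X_2,\dots,X_k)$. By the Hahn--Banach theorem there is $G(X_2,\dots,X_k)$ with $|G|\le3^{m+1}$ and $\E[Gg]=\E[G\,\Pi g]=\E[X_1g]$ for all $g$ of degree at most $m$. Take $F=(X_1-G)/(1+3^{m+1})$. Visibility follows from $\phi(t)\ge\Phi^c(t)=\lambda/k\ge n^{1-C}$.
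\end{proof}

A statistical query of tolerance $\tau$ returns $\E\,\psi(x,Y)$ up to additive error $\tau$, for a function $\psi$ with $|\psi|\le1$. For the next result, fix $\alpha\in(0,1/2)$ and draw the normals independently and uniformly from the unit sphere of a uniformly random subspace of dimension $n'=\lceil n^{1-\alpha}\rceil$. These weights satisfy Assumption~\ref{as:rip}, with $\delta=\alpha/4$, whenever $\lambda\le n^{1-2\alpha}$. So the easy and hard instances have the same weights and differ in the threshold.

\begin{corollary}\label{cor:sq}
For these weights, let $k\le n^C$, $t\ge1$ and $\lambda=k\Phi^c(t)\ge n$. For every constant $A$ there is a choice of $F$, monotone in the visible unit $1$, with the following property when $Y\in\{\pm1\}$. Any algorithm that makes $n^A$ statistical queries of tolerance $n^{-A}$ and outputs $n^A$ unit vectors fails, with probability $1-o(1)$, to output one within distance $1$ of $\pm w_1$.
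\end{corollary}

\begin{proof}
Choose $m$ with $\alpha(m+1)/2>3A$, and let $f$ be the network of Theorem~\ref{thm:hide} in dimension $n'$. Our instance is $f_U(x)=f(Ux)$, where $U$ is a uniformly random $n'\times n$ matrix with orthonormal rows. The Hermite tensors $T_l$ of $f$ vanish for $l\le m$. So for an independent copy $U'$,
\[
|\E_x[f_Uf_{U'}]|=\Big|\sum_{l>m}\big\langle T_l,(UU'^T)^{\otimes l}T_l\big\rangle\Big|\le\|UU'^T\|^{m+1}.
\]
We have $\|UU'^T\|=O(n^{-\alpha/2})$ except with negligible probability. Write a query as $\psi_0(x)+Y\psi_1(x)$, with $|\psi_1|\le1$. By Cauchy--Schwarz,
\[
\E_U\big[\E_x[\psi_1f_U]^2\big]\le\Big(\E_{U,U'}\big[\E_x[f_Uf_{U'}]^2\big]\Big)^{1/2}=o(n^{-3A}).
\]
Run the algorithm with the answers $\E\psi_0$. Its queries and output are then independent of $U$. By Markov's inequality and a union bound, all these answers are valid with probability $1-o(1)$. The normal $w_1$ is uniform on the sphere, so it is within distance $1$ of an output vector or its negative with probability at most $n^Ae^{-\Omega(n)}$.
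\end{proof}

\section{Conclusion}

High thresholds expose the lowest layer well beyond the range in which the network is almost linear in its units. For random weights and any polynomial width, it is enough that $n^{1-\delta}$ units fire, whatever the upper network computes. At $n^{1+\delta}$ the upper network can hide a unit from all moments of fixed degree.

Several questions remain. Without monotonicity we obtain a list at a fixed polynomial precision, and we do not know how to refine it. For ReLU units we assume a smooth upper network. The exponents in our running times are large, and we have not tried to reduce them. Finally, recovering the next layer in the same way would require an analogue of Lemma~\ref{lem:piece} for sparse binary inputs.

\begin{thebibliography}{99}\small

\bibitem[Awasthi et~al.(2021)]{ATV21}
P.~Awasthi, A.~Tang, and A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. In \emph{NeurIPS}, 2021.

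\bibitem[Bakry and Ledoux(1996)]{BL96}
D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123, 1996.

\bibitem[Barak et~al.(2015)]{BKS15}
B.~Barak, J.~Kelner, and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. In \emph{STOC}, 2015.

\bibitem[Batenkov(2009)]{Bat09}
D.~Batenkov. Moment inversion problem for piecewise D-finite functions. arXiv:0901.4665, 2009.

\bibitem[Chen et~al.(2021)]{CKM21}
S.~Chen, A.~Klivans, and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. In \emph{FOCS}, 2021.

\bibitem[Daniely and Granot(2021)]{DG21}
A.~Daniely and E.~Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. arXiv:2105.09673, 2021.

\bibitem[Diakonikolas et~al.(2017)]{DKS17}
I.~Diakonikolas, D.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

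\bibitem[Diakonikolas et~al.(2021)]{DKPZ21}
I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.

\bibitem[Diakonikolas et~al.(2026)]{DIKM26}
I.~Diakonikolas, G.~Iakovidis, D.~Kane, and M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.

\bibitem[Elhage et~al.(2022)]{Elh22}
N.~Elhage et~al. Toy models of superposition. arXiv:2209.10652, 2022.

\bibitem[Ge et~al.(2018)]{GLM18}
R.~Ge, J.~Lee, and T.~Ma. Learning one-hidden-layer neural networks with landscape design. In \emph{ICLR}, 2018.

\bibitem[Goel and Panigrahy(2019)]{GP19}
S.~Goel and R.~Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231, 2019.

\bibitem[Kayal(2012)]{Kay12}
N.~Kayal. Affine projections of polynomials. In \emph{STOC}, 2012.

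\bibitem[Klivans et~al.(2008)]{KOS08}
A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

\bibitem[Lasserre and Putinar(2014)]{LP15}
J.-B.~Lasserre and M.~Putinar. Reconstruction of algebraic-exponential data from moments. arXiv:1401.6831, 2014.

\bibitem[Liu(2025)]{Liu25}
A.~Liu. Provably extracting the features from a general superposition. arXiv:2512.15987, 2025.

\bibitem[Ma et~al.(2016)]{MSS16}
T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. In \emph{FOCS}, 2016.

\bibitem[Nazarov(2003)]{Naz03}
F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, 2003.

\bibitem[Oko et~al.(2024)]{OSSW24}
K.~Oko, Y.~Song, T.~Suzuki, and D.~Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. In \emph{COLT}, 2024.

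\bibitem[Patel and Vempala(2026)]{PV26}
S.~Patel and S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

\bibitem[Ramer(1974)]{Ram74}
R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 15, 1974.

\bibitem[Rolnick and Kording(2020)]{RK20}
D.~Rolnick and K.~Kording. Reverse-engineering deep ReLU networks. In \emph{ICML}, 2020.

\bibitem[Tropp(2012)]{Tro12}
J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem[Vempala(2010)]{Vem10}
S.~Vempala. Learning convex concepts from Gaussian distributions with PCA. In \emph{FOCS}, 2010.

\bibitem[Vershynin(2012)]{Ver12}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 2012.

\bibitem[Zheng(2026)]{Zhe26}
Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

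\end{thebibliography}

\newpage
\appendix

\section{Prerequisites}

\subsection{Gaussian Space}

\begin{fact}\label{f:poly}
Let $v$ be a unit vector and $g$ a polynomial of degree at most $m$. Then $\|(v\cdot x)g\|$ and $\|\partial_vg\|$ are $O_m(\|g\|)$, $\E\|\nabla^jg\|_F^2\le m^j\|g\|^2$, and $\|g\|_4\le3^{m/2}\|g\|$. Also $\partial_v^*h_l(v\cdot x)=\sqrt{l+1}\,h_{l+1}(v\cdot x)$. Every $f\in L^2$ has symmetric Hermite tensors $T_l$ with $\E[f\,h_l(v\cdot x)]=\langle T_l,v^{\otimes l}\rangle$ and $\sum_l\|T_l\|_F^2=\|f\|^2$.
\end{fact}

These are standard properties of Hermite expansions, together with hypercontractivity.

\begin{fact}\label{f:count}
Let $A$ have rows $a_j$, with $\|A_S\|\le2$ whenever $|S|\le s$. Let $\psi_j:\R\to[0,1]$ be $(\log n)$-Lipschitz, and put
\[
\Psi(x)=\max_{|S|\le s}\Big(\sum_{j\in S}\psi_j(a_j\cdot x)^2\Big)^{1/2}.
\]
Then $\Psi$ is $(2\log n)$-Lipschitz, so $\Pr[|\Psi-\E\Psi|\ge b]\le2e^{-b^2/(8\log^2n)}$. If $N_0$ and $N_1$ count the $j$ with $\psi_j(a_j\cdot x)>0$ and with $\psi_j(a_j\cdot x)=1$, then $\min(s,N_1)\le\Psi^2\le N_0$.
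\end{fact}

To estimate $\E N_0$ and $\E N_1$, we use that changing $t$ by $O(1/\log n)$ changes $\Phi^c(t)$ by at most a constant factor when $t\le\log n$. For larger $t$ both values are negligible.

\begin{fact}\label{f:planes}
If the hyperplanes $(v,t')$ and $(w,t)$ are at distance at least $\epsilon$ and $|t'|\lesssim1$, then
\[
\Pr\big[\,|w\cdot x-t|\le\sigma\;\big|\;v\cdot x=t'\,\big]\lesssim\sigma/\epsilon .
\]
For any two hyperplanes, the halfspaces $\{v\cdot x>t'\}$ and $\{w\cdot x>t\}$ differ in measure $O(\|(v,t')-(w,t)\|)$.
\end{fact}

\begin{proof}
For the first claim we may assume $c=v\cdot w\ge0$. Under the conditioning, $w\cdot x-t$ is Gaussian with second moment $b^2=1-c^2+(ct'-t)^2$. We have $\|v-w\|\le\sqrt2\,b$ and $|t'-t|\le b+|t'|(1-c)\lesssim b$, so $b\gtrsim\epsilon$. Such a Gaussian lies in $[-\sigma,\sigma]$ with probability $O(\sigma/b)$. For the second claim, rotate the normal and then shift the threshold. Each motion sweeps out Gaussian measure at a bounded rate.
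\end{proof}

\subsection{Pseudo-Expectations}

\begin{fact}\label{f:pseudo}
For vectors $p,q$ of polynomials of degree at most $L$, we have $(\pE\langle p,q\rangle)^2\le\pE\|p\|^2\,\pE\|q\|^2$. For a fixed unit vector $a$, we have $\pE\langle a,p\rangle^2\le\pE\|p\|^2$. For a unit vector $w$, the values of $\pE$ on polynomials of degree at most $2L$ in $c=w\cdot v$ are their expectations under a probability distribution on $[-1,1]$.
\end{fact}

\begin{proof}
The first two claims follow from positivity on squares. By the Markov--Luk\'acs theorem, a polynomial of degree at most $2L$ that is nonnegative on $[-1,1]$ equals $S_0+(1-c^2)S_1$, with sums of squares $S_0,S_1$ of degrees at most $2L$ and $2L-2$. On the sphere $1-c^2=\|v-cw\|^2$, so $\pE$ is nonnegative on all such polynomials. By separation, its moment vector lies in the convex hull of the moment curve of $[-1,1]$.
\end{proof}

\section{Omitted Proofs for Recovery}

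\subsection{Proof of Lemma~\ref{lem:piece}}\label{app:piece}

Put $\rho=n^{-\delta}$ and $\tau=1/\log n$. For $j\ne i$ let $b_j=w_j\cdot w$ and $a_j=w_j-b_jw$. The pre-activation of unit $j$ at the point $(z,y)$ is
\[
\pi_j(y)+zb_j,\qquad\text{where }\pi_j(y)=a_j\cdot y+tb_j-t_j .
\]
Let $A$ have rows $a_j$, and put $E=AA^T-I$. Assumption~\ref{as:rip}, applied to $S\cup\{i\}$, gives $\|b_S\|\le\rho$ and $\|E_{SS}\|\le2\rho$ whenever $|S|\le s$.

\paragraph{Few units are close to firing.}
Define $\Psi(y)$ as in Fact~\ref{f:count}, with $\psi_j$ rising from $0$ at $\pi_j=-3\tau$ to $1$ at $\pi_j=-2\tau$. Since $|tb_j|\le\tau$ and $\|a_j\|\le1$,
\[
\E\Psi^2\le\sum_j\Pr[a_j\cdot y>t_j-4\tau]=O(1+\lambda)=o(s).
\]
So the complement of $\Omega=\{\Psi\le\sqrt s/2\}$ has negligible probability. On the open set $\{\Psi<\sqrt s\}$, fewer than $s$ units have $\pi_j\ge-2\tau$.

\paragraph{A compensating vector field.}
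Let $\chi_j(y)$ be $0$ for $\pi_j\le-2\tau$, be $1$ for $\pi_j\ge-\tau$, and be linear in $\pi_j$ in between. Near any point of $\{\Psi<\sqrt s\}$, the vector $\chi$ is supported on a fixed set $S$ of size less than $s$. There the system
\begin{equation}\label{eq:alpha}
\alpha_j=\chi_j\,(b-E\alpha)_j\qquad(j\ne i)
\end{equation}
has a unique solution $\alpha(y)$. It is supported on $S$, is locally Lipschitz, and has $\|\alpha\|\le2\rho$. Put $R_0=A^T\alpha$. Since $AR_0=\alpha+E\alpha$,
\begin{equation}\label{eq:match}
a_j\cdot R_0(y)=b_j\qquad\text{whenever }\pi_j(y)\ge-\tau .
\end{equation}
Differentiating \eqref{eq:alpha} gives, almost everywhere,
\[
\big(I+\mathrm{diag}(\chi_S)E_{SS}\big)\nabla\alpha_S=\mathrm{diag}\big(\chi_j'\,(b-E\alpha)_j\big)_{j\in S}\,A_S,
\]
where the slopes satisfy $|\chi_j'|\le1/\tau$. The right side has Frobenius norm $O(\rho/\tau)$, and hence so does $\nabla R_0$.

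Multiply $R_0$ by a piecewise linear function of $\Psi$ that is $1$ for $\Psi\le\sqrt s/2$ and $0$ for $\Psi\ge3\sqrt s/4$. We obtain a Lipschitz field $R$ on all of $w^\perp$, equal to $R_0$ on $\Omega$, with
\[
\|R\|=O(\rho),\qquad\|\nabla R\|_F=O(\rho/\tau)=o(1/r).
\]

Let $G$ be any function of the outputs of the units $j\ne i$, with $|G|\le1$, and write $G(z,y)$ for its value at $(z,y)$. Then
\begin{equation}\label{eq:inv}
G\big(z,\,y-zR(y)\big)=G(0,y)\qquad\text{for }y\in\Omega\text{ and real }|z|\le r .
\end{equation}
Indeed, the pre-activation of unit $j$ on the left is $\pi_j(y)+z(b_j-a_j\cdot R)$. If $\pi_j\ge-\tau$, this equals $\pi_j$ by \eqref{eq:match}. Otherwise it is at most $-\tau+O(r\rho)<0$, and the unit outputs $0$ on both sides.

\paragraph{Change of variables.}
For real $|z|\le4r$, the map $y\mapsto y-zR(y)$ is a bi-Lipschitz bijection with positive Jacobian. So every integrable $H$ satisfies
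\begin{equation}\label{eq:cov}
\E H(y)=\E\big[H(y-zR)\,\mathcal L_z\big],\qquad\mathcal L_z=e^{z\,y\cdot R-z^2\|R\|^2/2}\det(I-z\nabla R).
\end{equation}
The factor $\mathcal L_z$ is entire in $z$. Put $V=y\cdot R-\mathrm{tr}\,\nabla R$. Since $|\mathrm{tr}((\nabla R)^j)|\le\|\nabla R\|_F^j$ for $j\ge2$, the series for the log-determinant gives
\[
\mathcal L_z=e^{zV+o(1)}
\]
uniformly in $y$ and in complex $|z|\le4r$. Taking $H=1$ and $z=\pm4r$ in \eqref{eq:cov} shows that $\E e^{4r|V|}=O(1)$. Hence $\mathcal L^*=\sup_{|z|\le r}|\mathcal L_z|$, with the supremum over complex $z$, has $L^4$ norm $O(1)$.

Let $g$ have degree at most $m$. For complex $|z|\le r$ we have $\|zR\|\le1$, so Taylor's formula gives $|g(y-zR)|\le g^*(y):=\sum_{j\le m}\|\nabla^jg(y)\|_F$. By Fact~\ref{f:poly}, $\|g^*\|=O(\|g\|)$. Therefore
\[
\Theta_g(z)=\E\big[G(0,y)\,g(y-zR)\,\mathcal L_z\big]
\]
is holomorphic on $|z|<r$, has modulus $O(\|g\|)$ there, and is linear in $g$. For real $|z|<r$, equations \eqref{eq:inv} and \eqref{eq:cov} and H\"older's inequality give
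\[
\big|\E[G(z,y)g(y)]-\Theta_g(z)\big|\le2\Pr[\Omega^c]^{1/4}\,\|\mathcal L^*\|_4\,\|g^*\|\le n^{-\omega(1)}\|g\| .
\]
Let $\Theta_g^{<e}$ be the Taylor polynomial of $\Theta_g$ of degree less than $e$, for a fixed $e\ge1$. By Cauchy's estimates, its $j$th coefficient is $O(r^{-j}\|g\|)$, and
\begin{equation}\label{eq:smooth}
\big|\E[G(z,y)g(y)]-\Theta_g^{<e}(z)\big|\le O\big((|z|/r)^e+n^{-\omega(1)}\big)\|g\|
\end{equation}
for real $|z|\le r/2$. The same bound holds for $|z|>r/2$, since each term on the left is then $O((|z|/r)^e\|g\|)$. Note that $\Theta_g^{<e}(0)=\E[G(0,y)g(y)]$ exactly.

\paragraph{Adding unit $i$.}
Let $F_0=F|_{X_i=0}$. For $z<0$ we have $f=F_0$. Let $p_g^-$ be the polynomial that \eqref{eq:smooth} gives for $G=F_0$ and $e=D$.

In case (a), $f=F_0+B$ for $z>0$. Obtain $p_g^+$ by adding to $p_g^-$ twice the polynomial for $G=B/2$ and $e=D$. For $g=1$ the added polynomial has constant term $J$.

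In case (b), Cauchy's estimates and $|F|\le1$ give, for all $z>0$,
\[
f=F_0+\sum_{j=1}^{D-1}(z/r)^jG_j+O\big((z/r)^D\big),
\]
where the $G_j$ are functions of the other units, $|G_j|=O(1)$, and $G_1=rB$. Apply \eqref{eq:smooth} to each $G_j$, rescaled by a constant, with $e=D-j$. Multiply the resulting polynomials by $(z/r)^j$ and add them to $p_g^-$ to obtain $p_g^+$. The total error is $O(r^{-D})(1+|z|)^D\|g\|$. For $g=1$ the added polynomial is $Jz$ plus higher powers of $z$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Write $v=cw+e$ with $e\perp w$, so that $\|e\|^2=1-c^2$. Splitting every tensor factor into $\R w\oplus w^\perp$ gives an orthogonal decomposition $Z=\sum_{j=0}^{6l}Z_j$ into symmetric tensors, where $Z_j$ has exactly $j$ factors in $\R w$. Then
\[
Z_{6l}=\zeta w^{\otimes6l}\ \text{ with }\ \zeta=\pE c^{6l}\ge\mu,\qquad\|Z_j\|_F^2=\binom{6l}{j}\big\|\pE[c^je^{\otimes(6l-j)}]\big\|_F^2 .
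\]
Testing against a unit tensor and using Fact~\ref{f:pseudo}, we get for $0\le j_1\le j$
\begin{equation}\label{eq:level}
\|Z_j\|_F^2\le O(1)\;\pE[c^{2j_1}]\;\pE\big[c^{2(j-j_1)}(1-c^2)^{6l-j}\big].
\end{equation}
The right side can be evaluated under the distribution of Lemma~\ref{lem:dich}. Recall that $\eta^l\le\mu^{12}$.

For $l\le j\le5l$, take $j_1=0$ in \eqref{eq:level} to get $\|Z_j\|_F=O(\mu^6)$. For $5l<j<6l$, take $j_1=l$. The probability that $1-c^2\le\eta$ is at most $\zeta(1-\eta)^{-3l}\le2\zeta$. So the two factors in \eqref{eq:level} are at most $2\zeta+2\mu^{12}$ and $2\eta\zeta+2\mu^{12}$. As $\mu\le\min(\eta,\zeta)$, this gives $\|Z_j\|_F=O(\zeta\sqrt\eta)$. Grouping the levels, we have
\[
Z=\zeta w^{\otimes6l}+Z_{\rm hi}+Z_{\rm mid}+Z_{\rm lo},
\]
\[
\|Z_{\rm hi}\|_F=O(\zeta\sqrt\eta),\qquad\|Z_{\rm mid}\|_F=O(\mu^6),\qquad\|Z_{\rm lo}\|_F\le1,
\]
where $Z_{\rm hi}$, $Z_{\rm mid}$ and $Z_{\rm lo}$ collect the levels $5l<j<6l$, $l\le j\le5l$ and $j<l$.

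Let $\mathcal V\subset(\R^n)^{\otimes2l}$ be the sum of the levels greater than $l$. The first two terms of $Z$ lie in $\mathcal V^{\otimes3}$, and $Z_{\rm lo}$ lies in $(\mathcal V^\perp)^{\otimes3}$. Put $U=w^{\otimes2l}$ and $G=gU+G'$, where $g$ is standard normal and independent of $G'\perp U$. Abbreviate $Z(G,\cdot,\cdot)$ to $Z(G)$. Then
\[
Z(G)=\underbrace{g\big(\zeta UU^T+Z_{\rm hi}(U)\big)+Z_{\rm hi}(G')}_{H(g)}+Z_{\rm lo}(G')+Z_{\rm mid}(G).
\]
The matrix $H(g)$ acts on $\mathcal V$. The matrix $Z_{\rm lo}(G')$ acts on $\mathcal V^\perp$ and does not depend on $g$.

Every tensor $Z'$ satisfies $\E\|Z'(G')\|_F^2\le\|Z'\|_F^2$. So with probability at least $0.9$, we have $\|Z'(G')\|_F\le10\|Z'\|_F$ for all three of $Z_{\rm hi},Z_{\rm mid},Z_{\rm lo}$. Fix such a $G'$ and consider $g\in[1,2]$.

The matrix $H(g)$ is within $O(\zeta\sqrt\eta)$ of $g\zeta UU^T$. It has a simple top eigenvalue $\kappa(g)\ge0.9\zeta$, with a unit eigenvector $U_g$ within $O(\sqrt\eta)$ of $U$, and its other eigenvalues are $O(\zeta\sqrt\eta)$. Moreover
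\[
\kappa'(g)=U_g^T\big(\zeta UU^T+Z_{\rm hi}(U)\big)U_g\ge\zeta/2 .
\]
At most $400/\zeta^2$ eigenvalues of $Z_{\rm lo}(G')$ exceed $\zeta/2$. So the set of $g\in[1,2]$ for which $\kappa(g)$ is within $\mu^4$ of an eigenvalue of $Z_{\rm lo}(G')$ has measure $O(\mu^4/\zeta^3)=O(\mu)$.

For every other $g\in[1,2]$, the vector $U_g$ is an eigenvector of $H(g)+Z_{\rm lo}(G')$ whose eigenvalue is separated from the rest of the spectrum by at least $\mu^4$. The remaining term $Z_{\rm mid}(G)$ has norm $O(\mu^6)$. By the Weyl and Davis--Kahan inequalities, the eigenvalue stays simple and its eigenvector moves by $O(\mu^2)$. \qed

\section{Omitted Proof for Hardness}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
Let $p=\Phi^c(t)$. The hypotheses give $t=O(\sqrt{\log n})$. From the units $2,\dots,k$ form $\lfloor n^{\delta/2}\rfloor$ disjoint groups of a common size $k'$ with $k'p\ge n^{1+\delta/2}/2$. Let $\Pi_a$ be conditional expectation given the outputs of group $a$. We will show that, averaging over the weights of the group,
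\begin{equation}\label{eq:avg}
\E_W\|\Pi_ag\|^2\ge\tfrac34\|g\|^2\qquad\text{for every }g\text{ of degree at most }m .
\end{equation}
This suffices. The quadratic forms $g\mapsto\|\Pi_ag\|^2$ are independent, lie between $0$ and the identity, and act on a space of dimension at most $(n+1)^m$. By the matrix Chernoff bound \citep{Tro12}, their average is at least half the identity except with probability $(n+1)^me^{-\Omega(n^{\delta/2})}$. Finally, $\|\Pi g\|\ge\|\Pi_ag\|$ for every $a$.

\paragraph{One group locates the input.}
Write $x=\varrho\omega$ with $\|\omega\|=1$. Given $x$, the units of the group fire independently, with a probability $q(\varrho)$ that increases with $\varrho$. The density of $\sqrt n\,w_j\cdot\omega$ is $(1+o(1))\phi$ uniformly on $[-\log n,\log n]$, and its mass outside this interval is negligible. Hence, uniformly for $\varrho=\sqrt n+O(1)$,
\[
q(\varrho)=(1+o(1))p,\qquad q'(\varrho)=(1+o(1))\frac{t\phi(t)}{\sqrt n}\ge\frac{p}{2\sqrt n}.
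\]
The fraction of units that fire has standard deviation $O(\sqrt{p/k'})=o(p/\sqrt n)$. So inverting $q$ estimates $\varrho$ with an additive error that tends to zero in probability.

Next consider the sum of the normals of the $N_f$ units that fire. Its component along $\omega$ is at least $N_f/\varrho$. Given $x$ and the outputs, its orthogonal component is a sum of independent centered vectors of length at most one, with second moment at most $N_f$. Since $N_f/n\to\infty$ in probability, the direction of the sum estimates $\omega$ with vanishing error.

Both estimates depend only on the weights and the outputs. Draw $x'=\varrho'\omega'$ as a conditionally independent copy of $x$, given the weights and outputs of the group. Then $|\varrho-\varrho'|$ and the angle $\vartheta$ between $\omega$ and $\omega'$ tend to zero in probability. After averaging over the weights, the law of $(x,x')$ is invariant under simultaneous rotations, and
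\[
\|g\|^2-\E_W\|\Pi_ag\|^2=\tfrac12\,\E\big(g(x)-g(x')\big)^2 .
\]

\paragraph{Polynomials barely change.}
Let $\|g\|=1$. Regard $g_\varrho=g(\varrho\,\cdot)$ as a polynomial of degree at most $m$ in $\varrho$, with values in $L^2$ of the sphere. The density of $\varrho$ is bounded below on $[\sqrt n-1,\sqrt n+1]$. By equivalence of norms on univariate polynomials of degree at most $m$, both $g_\varrho$ and its derivative in $\varrho$ have norm $O_{m,b}(1)$ for $|\varrho-\sqrt n|\le b+1$.

For $0<\epsilon\le1$, let $\mathcal E$ be the event that $|\varrho-\sqrt n|\le b$, $|\varrho-\varrho'|\le\epsilon$ and $\vartheta\le\epsilon$. Given $(\varrho,\varrho',\vartheta)$, the pair $(\omega,\omega')$ is uniform among pairs at angle $\vartheta$. On $\mathcal E$, the difference $g_\varrho(\omega)-g_{\varrho'}(\omega)$ therefore has conditional second moment $O_{m,b}(\epsilon^2)$. On each great circle, $g_{\varrho'}$ is a trigonometric polynomial of degree at most $m$. By Parseval's identity, $g_{\varrho'}(\omega)-g_{\varrho'}(\omega')$ has conditional second moment at most $m^2\vartheta^2\|g_{\varrho'}\|^2=O_{m,b}(\epsilon^2)$. Off $\mathcal E$ we use Cauchy--Schwarz and hypercontractivity. Altogether,
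\[
\E\big(g(x)-g(x')\big)^2\le O_{m,b}(\epsilon^2)+4\cdot3^m\Pr[\mathcal E^c]^{1/2}.
\]
Choose $b$ large, then $\epsilon$ small, and then $n$ large. The right side is then at most $1/2$, uniformly in $g$. This proves \eqref{eq:avg}.
\end{proof}

\end{document}
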